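\documentclass[final]{IEEEtran}
\usepackage{amssymb,amsmath,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\So}{\mathsf{S}_1}
\newcommand{\St}{\mathsf{S}_2}
\newcommand{\Rl}{\mathsf{R}}
\newcommand{\rr}{\mathrm{r}}
\newcommand{\Net}{\mathsf{N}}

\begin{document}

\title{Gaussian Two-way Relay Networks with Private Information for a Relay:
The Degrees-of-Freedom Region Is Undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two sources that exchange messages through an arbitrary Gaussian relay network can operate within a constant gap of capacity. Ho, Gowda and Sun obtained a constant gap for a single relay that also requires private messages. We show that their result has no algorithmic extension to general networks. We consider full-duplex networks whose gains are zero or integer powers of a common parameter, and we let every node adapt to what it has received. If one source has a private message for one relay, then no algorithm can decide whether a given tuple lies in the degrees-of-freedom region. This holds for single-antenna networks, for networks of thirteen multi-antenna nodes with equal nonzero gains, and for the exact capacity region of binary linear deterministic networks. For the single-antenna model we also classify all unicast traffic patterns. One-to-many, many-to-one and two-way traffic are known to meet the cut-set bound within a constant gap. Every other unicast pattern is undecidable.
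\end{abstract}

\section{Introduction}

In two-way relaying, sources $\So,\St$ exchange messages through other nodes. Each source knows the only message that could interfere with the one it wants, and this makes the problem tractable. With one relay, lattice codes come within half a bit of capacity \cite{Wilson,Nam}. With any number of relays and any topology, noisy network coding comes within a constant gap of the cut-set bound \cite{NNC}, extending the single-message result of \cite{ADT}. Constant gaps are also known when all messages have one destination \cite{NNC} or one source \cite{KRV,DDF}.

Ho, Gowda and Sun \cite{HGS} observed that a relay $\Rl$ may need information of its own, such as control information. They added \emph{private messages} from the sources to $\Rl$, and found the capacity region of the single-relay, two-phase protocol within half a bit. Exact or approximate regions have since been found for other small topologies. These include a deterministic star with private messages for the relay \cite{Zewail}, the Y-channel \cite{Ychan} and the reciprocal three-way channel \cite{3WC}. It is natural to ask whether private messages can be accommodated in \emph{every} two-way relay network.

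In this paper, we show that they cannot. With one private message, from $\St$ to $\Rl$, membership in the degrees-of-freedom (DoF) region is undecidable (Theorem~\ref{thm:main}). From a Turing machine we construct a full-duplex network and a DoF tuple. If the machine rejects, compute-and-forward achieves the corresponding rates within a constant gap. If it accepts, every code falls short by a constant fraction. The same construction shows that the three cases above are the only decidable unicast patterns (Theorem~\ref{thm:dich}).

The closest earlier results concern networks with more terminals. Two unicast sessions with four distinct terminals are solved for some layered wireless networks \cite{WKT,SA}. In wireline networks they already capture the multiple-unicast problem \cite{KATW}, and there is a related reduction for the case where one destination sees no interference \cite{FC}. Solvability of general network coding instances is undecidable \cite{Li}, as are related questions on matroids and entropy \cite{KY,Yashfe}. Uncomputability of the capacity of Gaussian networks is the subject of the recent preprint \cite{Unc}. Our question is which traffic patterns admit even a DoF characterization.

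Three terminals pose a difficulty that four do not. The only interference at $\Rl$ comes from the message that $\St$ decodes. So $\St$ can cancel this interference as soon as it learns it, and a reduction cannot simply force the relays to remove it. Only causality limits $\St$, and the delays are chosen by the code. We therefore pass everything that $\St$ learns through one operator $w$, and test that $w$ commutes with the other relay operations. The signals that $\St$ can cancel then behave as an ideal. If the tested equations imply $w=0$, then $\St$ can predict its own observations, so these carry almost no information.

We use several known ideas. The tests follow the linearity test of Blum, Luby and Rubinfeld \cite{BLR}. We handle the rate loss by dependent random choice \cite{Gowers,FS}. Machines are encoded by Post's method \cite{Post}. The use of commutators and nilpotent quotients for such encodings is classical in algebra; see the survey \cite{KS}.

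\emph{Notations:} Logarithms are to base two, $[x,y]=xy-yx$, $x^+=\max\{x,0\}$, and $\lfloor x\rceil$ is a nearest integer to $x$. A map between sequences is \emph{causal} if its output at time $t$ depends only on its inputs at times $\le t$. It is \emph{strictly causal} if that output depends only on inputs at times $<t$.

\section{System Model}

\subsection{Networks and Codes}

A network consists of finitely many full-duplex nodes, each with some transmit and receive antennas. At time $t$, receive antenna $j$ observes
\begin{equation}
Y_j(t)=\sum_i \eta_{ji}X_i(t)+Z_j(t),
\end{equation}
where the $Z_j(t)$ are independent $\mathcal N(0,1)$ variables. A code of length $n$ satisfies $\sum_{t\le n}\mathbb E X_i(t)^2\le n$ at each transmit antenna. Each gain $\eta_{ji}$ is zero or a specified positive integer power of a parameter $\gamma\ge2$, so a network has a finite description. It is \emph{single-antenna} if each node has at most one antenna of each kind.

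As in \cite{HGS}, the sources exchange $W_{12}$ and $W_{21}$, and send $W_{1\rr}$ and $W_{2\rr}$ to a distinguished relay $\Rl$. The messages are independent and uniform. The inputs of a node may depend on its messages, its private randomness and everything it has received earlier. We call the sources \emph{non-adaptive} if their inputs depend only on their messages.

The capacity region $\mathcal C(\gamma)$ is the closure of the set of tuples $(R_{12},R_{21},R_{1\rr},R_{2\rr})$ for which the average error probability can be made to vanish. The DoF region $\mathcal D$ consists of the limits of $\mathbf R(\gamma)/\log\gamma$ as $\gamma\to\infty$, where $\mathbf R(\gamma)\in\mathcal C(\gamma)$.

A network with all gains in $\{0,\gamma\}$ also has a \emph{mod-$q$ version}. There the inputs lie in $\mathbb Z_q$, and each receive antenna observes the sum of the inputs it hears, without noise. For prime $q$ this is a linear deterministic network \cite{ADT}.

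\subsection{Test Networks}\label{sec:test}

Let $\mathcal A=\{\lambda_0,\lambda_1,\rho_0,\rho_1,e,w\}$ be six noncommuting \emph{letters}. Throughout, $\Phi$ is a finite list of integer polynomials in these letters. They have no constant terms, and they include $wy-yw$ for every letter $y\ne w$. Write each polynomial as a sum of terms $\pm m$, where $m$ is a word, repeating terms if necessary.

We define a set of \emph{labels} $x$, each with a polynomial $p_x$, and a set of \emph{tests}.
\begin{itemize}
\item Each letter, and each nonempty prefix of a word occurring in $\Phi$, is a label $x$ with $p_x=x$.
\item For each term $\pm m$ of each polynomial, add a new label $m'$ with $p_{m'}=-m$, and the \emph{sum test} $\{m,m'\}$. If the sign is $+$, also add $m''$ with $p_{m''}=m$, and the sum test $\{m',m''\}$. The last label added represents the term.
\item For each polynomial in $\Phi$, the labels representing its terms form a sum test.
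\item The \emph{product tests} are the triples $(x,y,z)$ in which $x$ and $z=xy$ are labels of the first kind and $y$ is a letter, together with $(x,1,x)$ for every label $x$.
\end{itemize}
Let $k$ be the number of tests.

The network $\Net(\Phi)$ is given in Table~\ref{tab}. It has thirteen nodes, and all its nonzero gains equal $\gamma$. We write $f_1=a$. The interference on antenna $\tau$ of $\Rl$ is
\begin{equation}\label{eq:T}
T_\tau=\begin{cases}
h_\tau+f_z+g_x, & \tau=(x,y,z),\\
\sum_{x\in\tau}f_x, & \tau\text{ a sum test}.
\end{cases}
\end{equation}

\begin{table}
\caption{The network $\Net(\Phi)$. Each listed signal has its own antenna.}
\label{tab}
\centering
\begin{tabular}{lll}
\hline
Node & Hears & Sends\\
\hline
$\So$ & $d_1$; $d_2$ & $a$; $b$\\
$\mathsf F$ & $a$ & $f_x$, for each label $x$\\
$\mathsf G$ & $b$ & $g_x$, for each label $x$\\
$\mathsf H_y$, $y\in\mathcal A\cup\{1\}$ & $f_y+b$ & $h_\tau$, for each $\tau=(x,y,z)$\\
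$\St$ & $f_w$; $g_w$ & $c_1$; $c_2$; $v_\tau$, for each $\tau$\\
$\mathsf D$ & $c_1$; $c_2$ & $d_1$; $d_2$\\
$\Rl$ & $v_\tau+T_\tau$, for each $\tau$ & --\\
\hline
\end{tabular}
\end{table}

The single-antenna network $\Net_1(\Phi)$ is obtained as follows.
\begin{enumerate}
\item Split $\mathsf F$, $\mathsf G$ and each $\mathsf H_y$ into one node per transmit antenna. Each piece hears the same sum as before.
\item Replace the return path by two links $\St\to\mathsf D\to\So$ of gain $\gamma^{k+2}$.
\item Move each remaining antenna of $\So$, $\St$ and $\Rl$ to a new \emph{helper} node. Join each helper to its terminal by a link of gain $\gamma^{k+2}$. The link points to the helper for a transmit antenna, and to the terminal for a receive antenna.
\end{enumerate}

\subsection{An Outer Bound for the Capacity Region}

Call $\Phi$ \emph{contradictory} if $w$ lies in the two-sided ideal that $\Phi$ generates in the free ring $\mathbb Z\langle\mathcal A\rangle$. Theorem~\ref{thm:conv} holds for arbitrary nonlinear and adaptive processing at all nodes.

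\begin{theorem}\label{thm:conv}
If $\Phi$ is contradictory, there is $\epsilon>0$ with the following property. For all sufficiently large $\gamma$, every tuple in the capacity region of $\Net(\Phi)$ or $\Net_1(\Phi)$ satisfies
\begin{equation}\label{eq:conv}
R_{12}\le(2-\epsilon)\log\gamma\quad\text{or}\quad R_{2\rr}\le(k-\epsilon)\log\gamma .
\end{equation}
For every $q\ge2$, the same holds for the mod-$q$ version of $\Net(\Phi)$, with $q$ in place of $\gamma$.
\end{theorem}
\begin{IEEEproof}
The proof is given in Appendix~\ref{app:conv}.
\end{IEEEproof}

\begin{remark}
A code can deliver $W_{2\rr}$ at full rate without making the $T_\tau$ vanish. For example, if $f_w$ and $g_w$ repeat $a$ and $b$ with unit delay, then at time $t$ the source $\St$ can cancel any function of $a$ and $b$ up to time $t-2$. The proof must allow for such cancellation at every delay.
\end{remark}

\section{A Coding Scheme and Its Consequences}

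\subsection{Compute-and-Forward Scheme}

Call $\Phi$ \emph{realizable} if, for every prime $p$, the letters can be assigned strictly causal linear maps on infinite sequences over $\mathbb F_p$ such that
\begin{itemize}
\item every polynomial in $\Phi$ evaluates to zero, and
\item along some sequence $n\to\infty$, the first $n$ outputs of $w$ determine its first $(1-o(1))n$ inputs.
\end{itemize}

\begin{theorem}\label{thm:ach}
If $\Phi$ is realizable, the capacity regions of $\Net(\Phi)$ and $\Net_1(\Phi)$ contain $(\log\gamma-4)^+\cdot(2,2,0,k)$ for every $\gamma\ge2$. For prime $p$, the capacity region of the mod-$p$ version contains $\log p\cdot(2,2,0,k)$. Non-adaptive sources suffice.
\end{theorem}
\begin{IEEEproof}
Consider first the mod-$p$ version. The sources send $W_{12}$ uncoded on $a,b$, $W_{21}$ on $c_1,c_2$, and $W_{2\rr}$ on the $v_\tau$. Node $\mathsf D$ repeats its inputs. Each $p_x$ has no constant term, so it evaluates to a strictly causal map. The other relays can therefore send
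\[
f_x=p_xa,\qquad g_x=p_xb,\qquad h_{(x,y,z)}=-p_x(f_y+b).
\]
Then every $T_\tau$ in \eqref{eq:T} is zero, and $\Rl$ receives $W_{2\rr}$. From $wa$ and $wb$, the source $\St$ recovers the first $(1-o(1))n$ symbols of $a$ and $b$, in which we place $W_{12}$.

For the Gaussian networks we use compute-and-forward \cite{NG}. Assume $\gamma>16$, and choose a prime $p\in(\gamma/2,\gamma]$. Send a symbol $s\in\{0,\dots,p-1\}$ as $s/\gamma$. By rounding and reducing modulo $p$, a receiver obtains the sum of the symbols it hears plus $\lfloor Z\rceil$. This noise has entropy below $3$ bits.

Linear codes achieve the capacity of this additive channel \cite[Sec.~6.2]{Gallager}. Let all antennas use the same linear code, of rate approaching $\log p-3\ge\log\gamma-4$. Each receive antenna then decodes the sum of the data vectors. Run the mod-$p$ scheme componentwise over $n$ blocks. Let the block length grow first, and then $n$.

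In $\Net_1(\Phi)$, each receiver of links of gain $\gamma^{k+2}$ decodes everything sent on them. The total rate is at most $(k+2)\log\gamma$, so ordinary point-to-point and multiple-access codes suffice. These hops add a bounded number of blocks.
\end{IEEEproof}

\subsection{Undecidability}

Lemma~\ref{lem:TM} connects the two properties of $\Phi$ to computation. Theorem~\ref{thm:main} then follows from Theorems~\ref{thm:conv} and~\ref{thm:ach}.

\begin{lemma}\label{lem:TM}
From a deterministic Turing machine one can compute a list $\Phi$ that is contradictory if the machine accepts the empty input, and realizable if the machine halts and rejects it.
\end{lemma}
\begin{IEEEproof}
The proof is given in Appendix~\ref{app:TM}.
\end{IEEEproof}

\begin{theorem}\label{thm:main}
No algorithm decides, given a network and an integer $k$, whether $(2,2,0,k)$ lies in
\begin{enumerate}
\item the DoF region of a single-antenna Gaussian network;
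\item the DoF region of a thirteen-node multi-antenna Gaussian network with gains in $\{0,\gamma\}$;
\item the capacity region of a thirteen-node linear deterministic network over $\mathbb F_2$.
\end{enumerate}
Each problem remains undecidable if the sources are required to be non-adaptive.
\end{theorem}
\begin{IEEEproof}
Given a machine, form $\Net_1(\Phi)$, $\Net(\Phi)$ or the mod-$2$ version of $\Net(\Phi)$, respectively. The tuple lies in the region if the machine rejects, and outside it if the machine accepts. This is so with or without adaptation. A decision algorithm would thus separate accepting from rejecting machines, but these two sets are recursively inseparable \cite{Rogers}.
\end{IEEEproof}

\begin{remark}
A constant-gap result such as that of \cite{HGS} yields $\mathcal D$ as an explicit rational polytope. By Theorem~\ref{thm:main}, no procedure can produce such a result for every network. This is so even if the gap may depend on the network and grow as $o(\log\gamma)$.
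\end{remark}

\subsection{Other Traffic Patterns}

A \emph{traffic pattern} is a finite list of independent messages. Each has one source and a nonempty set of other nodes as destinations. The pattern is \emph{unicast} if each message has one destination. It has \emph{cross interference} if it contains messages $W,V$ with different sources, such that some destination of $V$ is neither the source nor a destination of $W$.

For a fixed pattern, the \emph{DoF problem} is to decide whether a given rational tuple lies in the DoF region of a given single-antenna network.

\begin{theorem}\label{thm:dich}
For every pattern with cross interference, the DoF problem is undecidable. Conversely, suppose a pattern has no cross interference, and that
\begin{enumerate}
\item[(a)] it is unicast, or
\item[(b)] no two of its messages have the same source, or
\item[(c)] it has at least three source nodes.
\end{enumerate}
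Then the cut-set bound gives the DoF region, and the DoF problem is decidable. In particular, a unicast pattern is decidable if and only if its messages have one source, have one destination, or all pass between the same two nodes.
\end{theorem}
\begin{IEEEproof}
Suppose there is cross interference. In $\Net_1(\Phi)$, let $\So$ be the source of $W$, and let $\Rl$ be the stated destination of $V$. Delete $\mathsf D$, and let $\St$ be an ordinary relay. Add links of gain $\gamma^{k+2}$ from the source of $V$ to $\St$, and from $\St$ to every destination of $W$ or $V$ other than $\Rl$. Leave any remaining terminals isolated. Ask for $2$ DoF for $W$, $k$ for $V$, and none for the other messages.

The scheme of Theorem~\ref{thm:ach} still applies, with $\St$ decoding and rebroadcasting its $k+2$ incoming streams. The proof of Theorem~\ref{thm:conv} also applies. It uses only the properties (P1)--(P3) in Appendix~\ref{app:conv}, and these hold with $W,V$ in place of $W_{12},W_{2\rr}$. Undecidability follows as before.

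Now suppose there is no cross interference. Call a pattern \emph{multicast} if every destination wants all messages other than its own. In case (b) the pattern is multicast by definition.

In case (c), let a node $t$ want a message from $s$. Then it wants all messages from sources outside $\{s,t\}$. There is such a source, so by the same reasoning $t$ also wants all messages from $s$. The pattern is again multicast.

In case (a), two messages with different sources either share their destination or form an opposite pair $s\to s'$, $s'\to s$. If there is an opposite pair, this rule excludes every other source--destination pair. If there is none, all messages share a source or all share a destination.

So the pattern is multicast, or is unicast with one source. In these cases, by \cite{NNC} and by \cite{KRV,DDF} respectively, the capacity region is within a gap, depending only on the number of nodes, of the following region. For every set $J$ of nodes, the messages with source in $J$ and a destination outside $J$ have total rate at most $\frac12\log\det(I+H_JH_J^{T})$. Here $H_J$ is the matrix of gains leaving $J$.

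This determinant is the sum of the squares of all minors of $H_J$, including the empty minor. The DoF of the cut is therefore the largest degree in $\gamma$ of a nonzero minor, which is computable.
\end{IEEEproof}

\section{Conclusion}

A single private message for a relay turns two-way relaying over general Gaussian networks from a problem solved within a constant gap into an undecidable one. Three terminals and two messages suffice, and neither number can be lowered. Among unicast patterns, the known constant-gap theorems already cover every decidable case.

Our networks are full-duplex and non-reciprocal, and their gains are specific rather than generic. The proof uses the superposition of simultaneous signals, so it does not cover three-terminal networks of point-to-point links. It also leaves open whether the DoF region can be approximated to any prescribed accuracy.

\appendices

\section{Proof for Theorem~\ref{thm:conv}}\label{app:conv}

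We reduce the theorem to the following lemma, which is proved in Appendix~\ref{app:key}.

\begin{lemma}\label{lem:key}
For every contradictory $\Phi$ there is $\kappa\ge1$ such that the following holds. Let $\Gamma=\mathbb Z_q^n$ and $\Delta\ge1$. Let $f_x,g_x:\Gamma\to\Gamma$ be causal maps, with $f_1$ the identity. Let $h_\tau:\Gamma\to\Gamma$ be arbitrary, and let $K_\tau:\Gamma^2\to\Gamma$ be strictly causal. Put
\[
T_\tau(a,b)=h_\tau(f_y(a)+b)+f_z(a)+g_x(b)
\]
for $\tau=(x,y,z)$, and $T_\tau(a,b)=\sum_{x\in\tau}f_x(a)$ for a sum test. Suppose that $S\subseteq\Gamma^2$ has $|S|\ge2^{-\Delta}q^{2n}$, that $(a,b)\mapsto(f_w(a),g_w(b))$ is injective on $S$, and that
\begin{equation}\label{eq:K}
T_\tau(a,b)=K_\tau\bigl(f_w(a),g_w(b)\bigr)
\end{equation}
for all $(a,b)\in S$ and all $\tau$. Then $n\log q\le\kappa\Delta$.
\end{lemma}

\subsubsection*{1) Passing to a finite alphabet}
We use a change of measure, in the spirit of the discrete superposition model \cite{AK}. Take a code of length $n$ with error probability at most $1/2$, and let $q=\lceil\gamma\rceil$. Call a receive antenna \emph{interior} if its links have gain $\gamma$ and it is not on the return path.

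If an interior antenna hears the set $I$ of transmit antennas, write at each time
\[
\sum_{i\in I}\lfloor\gamma X_i\rceil=s+q\mu,\qquad 0\le s<q,\quad \mu\in\mathbb Z.
\]
Then $|\mu|\le1+\sum_{i\in I}(|X_i|+1)$. The noiseless output differs from $s+q\mu$ by at most $|I|/2$.

Consider a second experiment with the same encoders and decoders. In it, each interior antenna outputs $s+q\mu'+Z$, where $\mu'$ is drawn independently with probability $2^{-|\mu'|}/3$. Let $P$ and $P'$ be the laws, in the two experiments, of the messages, the private randomness, the received values and the integers $\mu$ or $\mu'$.

By the chain rule, each use of an interior antenna contributes at most $\mathbb E|\mu|+\log3+|I|^2$ to $D(P\|P')$, and nothing else contributes. The power constraints give $D(P\|P')=O(n)$, uniformly in $\gamma$. For the event $E$ of correct decoding, data processing gives
\[
P(E)\log\frac1{P'(E)}\le D(P\|P')+1 .
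\]
Hence $P'(E)\ge2^{-c_0n}$, where $c_0\ge1$ depends only on the network.

In the second experiment, fix the noises, the integers $\mu'$, the private randomness and all messages other than $W_{12},W_{2\rr}$, keeping the success probability at least $2^{-c_0n}$. Identify each signal heard by an interior antenna with its sequence of symbols $\lfloor\gamma X\rceil\bmod q$. The output of an interior antenna is now a function of the current sum of symbols. Therefore:
\begin{enumerate}
\item[(P1)] $f_x$ and $g_x$ are causal functions of $a$ and $b$, respectively, and $h_{(x,y,z)}$ is a function of $f_y+b$.
\item[(P2)] Given $W_{2\rr}$, each $v_\tau$ is a strictly causal function of $(f_w,g_w)$, and the estimate of $W_{12}$ is a function of $(f_w,g_w)$.
\item[(P3)] The estimate of $W_{2\rr}$ at $\Rl$ is a function of $(v_\tau+T_\tau)_\tau\in\Gamma^k$.
\end{enumerate}

\subsubsection*{2) Counting}
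Suppose $R_{12}\ge2\log q-\delta$ and $R_{2\rr}\ge k\log q-\delta$, where $\delta\ge0$. Put $\Delta=(2\delta+c_0)n$. At least $2^{-\Delta}q^{(k+2)n}$ pairs $(W_{12},W_{2\rr})$ are decoded correctly. So at least $2^{-\Delta}q^{2n}$ of them produce the same value $(o_\tau)_\tau$ of $(v_\tau+T_\tau)_\tau$. By (P3), they all have the same $W_{2\rr}$.

Let $S$ be the set of pairs $(a,b)$ that they produce. By (P1) and (P2), distinct messages give distinct pairs $(f_w(a),g_w(b))$. Thus $|S|\ge2^{-\Delta}q^{2n}$, and the injectivity hypothesis holds. On $S$ we have $T_\tau=o_\tau-v_\tau$, which has the form \eqref{eq:K} by (P2).

Lemma~\ref{lem:key} gives $\log q\le\kappa(2\delta+c_0)$. This proves \eqref{eq:conv} for large $\gamma$, with $\epsilon=1/(3\kappa)$. In the mod-$q$ version no change of measure is needed, and the same count applies with $\Delta=2\delta n+1$. Finally, \eqref{eq:conv} is a closed condition, so it extends to the capacity region.

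\section{Proof for Lemma~\ref{lem:key}}\label{app:key}

Let $N=q^n$. Call a subset of $\Gamma^j$ \emph{dense} if it has at least $2^{-O(\Delta)}N^j$ elements. All implied constants depend only on $\Phi$.

\subsubsection*{1) Two well-connected sets}
Consider a dense bipartite graph between two copies of $\Gamma$. We claim that it has a dense set of left vertices, each with a dense neighborhood, any two of which are joined by at least $2^{-O(\Delta)}N^3$ walks of length four. The argument is dependent random choice \cite{Gowers,FS}.

Let there be $2\theta N^2$ edges. Delete the left vertices of degree below $\theta N$, which leaves at least $\theta N^2$ edges. Call an ordered pair of left vertices \emph{bad} if it has fewer than $\theta^2N/32$ common neighbors. Let $U$ be the neighborhood of a uniformly random right vertex, and let $L$ count the bad pairs in $U$. Then $\mathbb E|U|^2\ge\theta^2N^2$ and $\mathbb EL\le\theta^2N^2/32$. So some $U$ satisfies
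\[
|U|^2-16L\ge\theta^2N^2/2 .
\]
This $U$ is dense, and at least $3/4$ of its vertices have at most $|U|/4$ bad partners in $U$. Any two such vertices have at least $|U|/2$ common partners that are not bad. Each partner supplies at least $(\theta^2N/32)^2$ walks, which proves the claim.

Apply the claim to the graph $\{(a,a+b):(a,b)\in S\}$ to obtain a set $A$. Then apply it to $\{(b,a+b):(a,b)\in S,\ a\in A\}$ to obtain a set $B$. The set $S'=S\cap(A\times B)$ is dense.

For $y\in\mathcal A\cup\{1\}$, let $E_y$ be the set of triples $(a,a',b)$ such that $(a,b)$ and $(a',b')$ lie in $S'$, where $b'$ is defined by
\begin{equation}\label{eq:same}
f_y(a)+b=f_y(a')+b' .
\end{equation}
By the Cauchy--Schwarz inequality, $|E_y|\ge|S'|^2/N$. So $E_y$ is dense.

If two elements of $S$ satisfy \eqref{eq:same}, subtracting their equations \eqref{eq:K} for $\tau=(x,y,z)$ eliminates $h_\tau$:
\begin{multline}\label{eq:quad}
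f_z(a)+g_x(b)-f_z(a')-g_x(b')\\
=K_\tau(f_w(a),g_w(b))-K_\tau(f_w(a'),g_w(b')).
\end{multline}

\subsubsection*{2) Known and predictable signals}
Let $u$ range over a dense set $\Omega$, initially $A$. A \emph{signal} is a function from $\Omega$ to $\Gamma$. Put $\sigma=f_w(u)$. A signal $s$ is \emph{known} if, on $\Omega$, each $s(t)$ is a function of $\sigma(1),\dots,\sigma(t)$. It is \emph{predictable} if each $s(t)$ is a function of $\sigma(1),\dots,\sigma(t-1)$. Write $s\equiv s'$ if $s-s'$ is predictable.

Both classes are groups, contain the constant signals, and are preserved by causal maps. A strictly causal function of known signals is predictable.

We will shrink $\Omega$ by the following rule. Suppose that, for each $u\in\Omega$, a dense set of tuples of constants has some property. By averaging, one tuple has the property on a dense subset of $\Omega$, and we replace $\Omega$ by that subset. In particular, we can add constants to any tuple of signals so that it takes values in a prescribed dense set. We call this \emph{shifting} the tuple into the set.

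Known signals stay known when $\Omega$ shrinks, and likewise for predictable signals. Each assertion below holds for given signals after boundedly many shrinkings. We will use a number of these assertions that depends only on $\Phi$, so $\Omega$ stays dense.

We need one consequence of \eqref{eq:quad}.
\begin{enumerate}
\item[(Q)] Let signals $(a,b)$ and $(a',b')$ take values in $S$, with $a+b=a'+b'$. If three of $f_w(a)$, $g_w(b)$, $f_w(a')$, $g_w(b')$ are known, then so is the fourth, and for every label $x$,
\[
f_x(a)+g_x(b)\equiv f_x(a')+g_x(b').
\]
\end{enumerate}
Indeed, \eqref{eq:quad} for the test $(w,1,w)$ expresses the fourth signal at time $t$ through its own past and the other three up to time $t$. So it is known, by induction on $t$. The right side of \eqref{eq:quad} is then predictable for every test $(x,1,x)$.

\subsubsection*{3) The choice of shift does not matter}
Let $a,a'$ be signals with values in $A$ and constant difference, and let $f_w(a)$ be known. We claim that $f_x(a)\equiv f_x(a')$ for all $x$.

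A walk of length four from $a$ to $a'$ gives elements $(a,b_1)$, $(a'',b_2)$, $(a'',b_3)$, $(a',b_4)$ of $S$ with
\[
a+b_1=a''+b_2,\qquad a''+b_3=a'+b_4 .
\]
The triple $(b_1,b_2,b_3)$ determines the walk, so for each $u$ a dense set of triples occurs. After shrinking, we may take one constant triple. Then $b_4=a-a'+b_1-b_2+b_3$ is constant too, and two applications of (Q) prove the claim. The same argument applies to $B$ and the maps $g_x$.

\subsubsection*{4) Tame signals}
Call a signal $s$ \emph{tame} if $f_w(a)$ is known for a shift $a$ of $s$ into $A$. In that case put $x[s]=f_x(a)$. By step 3, the choice of shift affects neither tameness nor $x[s]$ up to $\equiv$.

Given signals $s,s'$, shift $(s,s',0)$ into $E_1$, obtaining $(a,a',b)$. Then $b$ is constant, and $b'$ is a shift of $s-s'$ into $B$.

First take $s'=0$. By (Q) and step 3, we could equally have defined tameness and $x[s]$ using $B$ and the maps $g_x$. Next take $s$ and $s'$ tame. By (Q), the signal $s-s'$ is tame, and
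\begin{equation}\label{eq:add}
x[s-s']\equiv x[s]-x[s'].
\end{equation}
Since the $f_x$ are causal, every known signal is tame, and $x[\cdot]$ preserves both known and predictable signals. By \eqref{eq:add}, the operation $x[\cdot]$ is therefore additive on tame signals and respects $\equiv$.

\subsubsection*{5) The tests}
Let $s$ be tame. Shifting $(s,0)$ into $S'$ and using \eqref{eq:K} gives
\begin{equation}\label{eq:sum}
\sum_{x\in\tau}x[s]\equiv0\quad\text{for every sum test }\tau.
\end{equation}

For a product test $\tau=(x,y,z)$ with $y\in\mathcal A$, shift $(s,0,0)$ into $E_y$. Then $a'$ and $b$ are constant, and $b'$ is a shift of $y[s]$ into $B$. Equation \eqref{eq:quad} becomes
\begin{equation}\label{eq:rec}
g_x(b')\equiv z[s]+K_\tau\bigl(f_w(a'),g_w(b')\bigr).
\end{equation}
If $y[s]$ is tame, the last term is predictable. Hence
\begin{equation}\label{eq:prod}
x\bigl[y[s]\bigr]\equiv z[s]\quad\text{whenever }y[s]\text{ is tame}.
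\end{equation}

We now show that $y[s]$ is tame for every letter $y$. The signal $w[s]$ is known, and hence tame. Let $y\ne w$, and recall that the words $yw$ and $wy$ are labels. By \eqref{eq:prod}, the signal $(yw)[s]\equiv y[w[s]]$ is known. By \eqref{eq:sum}, applied to the tests for the polynomial $wy-yw$, the signal $(wy)[s]\equiv(yw)[s]$ is known.

Now use \eqref{eq:rec} for the test $(w,y,wy)$. It expresses $g_w(b')$ as a known signal plus a strictly causal function of $g_w(b')$. By induction on time, $g_w(b')$ is known. So $y[s]$ is tame.

\subsubsection*{6) The contradiction}
The letters thus act additively on tame signals modulo $\equiv$, so any integer polynomial in the letters can be applied to a tame signal. By \eqref{eq:prod} and induction on word length, every label of the first kind acts as its word. By \eqref{eq:sum}, every label $x$ then acts as $p_x$, and every polynomial in $\Phi$ acts as zero.

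Since $\Phi$ is contradictory, we can fix an identity
\[
w=\sum_j\pm\,m_j\varphi_j\tilde m_j
\]
in the free ring, with $\varphi_j\in\Phi$ and possibly empty words $m_j,\tilde m_j$. Apply both sides to the tame signal $u$. This uses boundedly many of the assertions above, and gives $\sigma=w[u]\equiv0$.

So each $\sigma(t)$ is a function of $\sigma(1),\dots,\sigma(t-1)$. By induction, $f_w$ is constant on the dense set $\Omega\subseteq A$. The injectivity hypothesis now gives $|S\cap(\Omega\times\Gamma)|\le N$. But each element of $A$ has a dense neighborhood, so $|S\cap(\Omega\times\Gamma)|\ge2^{-O(\Delta)}N^2$. Hence $\log N=O(\Delta)$, as required.

\section{Proof for Lemma~\ref{lem:TM}}\label{app:TM}

\subsubsection*{1) Words}
Following \cite{Post}, write a configuration of a one-tape machine as $\#\alpha Q\beta\#$. Here $Q$ is the state, and the head scans the symbol after $Q$. A right move is a rule $Qs\to s'Q'$. A left move gives the rules $tQs\to Q'ts'$, for each tape symbol $t$, and $\#Qs\to\#Q'\square s'$, where $\square$ is the blank. Each non-halting state also has the rule $Q\#\to Q\square\#$.

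At most one rule applies to a configuration, and none applies in a halting state. No rule shortens a word. Rules used forward or backward take configurations to configurations.

Call two words \emph{equivalent} if they are connected by rules used in either direction. Suppose the machine halts in configuration $C$. By determinism, the class of the initial configuration consists exactly of the configurations whose run ends in $C$. None is longer than $C$, so the class is finite. If the machine rejects, no word in the class contains the accepting state.

Encode the $j$th symbol, for $j\ge1$, by the binary word $01^j0$, and encode the rules accordingly. An encoded nonempty word can occur inside another only at symbol boundaries, so the classes of encoded words are preserved. Let $\omega$ encode the initial configuration, and let $\zeta$ encode the accepting state.

\subsubsection*{2) Polynomials}
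For binary words, define $e_\emptyset=e$ and $e_{i\alpha}=[\lambda_i,e_\alpha]$. Let $\Phi$ consist of
\[
[\lambda_i,\rho_j],\quad [\rho_j,e]-e_j,\quad e_\alpha-e_\beta,\quad e_\zeta,\quad w-e_\omega,\quad [w,y],
\]
for all $i,j\in\{0,1\}$, all encoded rules $\alpha\to\beta$, and all letters $y\ne w$.

\subsubsection*{3) The machine accepts}
Work modulo the ideal generated by $\Phi$. By the Jacobi identity, the maps $[\lambda_i,\cdot]$ and $[\rho_j,\cdot]$ commute. Hence $[\rho_j,e_\alpha]=e_{\alpha j}$ for every word $\alpha$.

So the relations $e_\alpha=e_\beta$ and $e_\zeta=0$ persist when symbols are added on either side. Since $\omega$ is equivalent to a word containing $\zeta$, we get $w=e_\omega=0$. Thus $\Phi$ is contradictory.

\subsubsection*{4) The machine rejects}
Call a binary word \emph{live} if it is a contiguous, possibly empty, subword of a word equivalent to $\omega$. There are finitely many live words. Words equivalent to live words are live, and so are subwords of live words.

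The word $\zeta$ is not live. Neither is $i\omega$ or $\omega i$. Otherwise $\omega$ would be equivalent to a longer word containing itself, and its class would be infinite.

Introduce a variable $\xi_\alpha$ for each class of live words, and put $\xi_\alpha=0$ if $\alpha$ is not live. Give each variable a weight equal to one plus the greatest length of a word in its class. On the polynomial ring over $\mathbb F_p$ in these variables, define the letters as follows:
\begin{itemize}
\item $\lambda_i$ is the derivation with $\xi_\alpha\mapsto\xi_{i\alpha}$;
\item $\rho_j$ is the derivation with $\xi_\alpha\mapsto\xi_{\alpha j}$;
\item $e$ and $w$ are multiplication by $\xi_\emptyset$ and by $\xi_\omega$.
\end{itemize}

The commutator of a derivation $\partial$ with multiplication by $\xi$ is multiplication by $\partial\xi$. So $e_\alpha$ is multiplication by $\xi_\alpha$, and $[\rho_j,e]=e_j$. The derivation $[\lambda_i,\rho_j]$ vanishes on every variable, so it is zero. Since $\xi_{i\omega}=\xi_{\omega i}=0$, the map $w$ commutes with all the letters. Hence every polynomial in $\Phi$ evaluates to zero.

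List the monomials in order of nondecreasing weight, and regard a sequence as the list of coefficients of a formal power series. Each letter maps a monomial to a combination of monomials of strictly larger weight. So it defines a strictly causal linear map on sequences.

Let $M(h)$ count the monomials of weight at most $h$, and let $h_0$ be the weight of $\xi_\omega$. The first $M(h)$ outputs of $w$ contain its first $M(h-h_0)$ inputs. With $r$ variables, $M(h)$ is asymptotic to a positive multiple of $h^r$. Hence $M(h-h_0)/M(h)\to1$, and $\Phi$ is realizable.

\end{document}
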